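# Robust Covariance Estimation in Linear Regression: Many Contrasts with Many Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-robust variance estimators that allow many controls are known to be consistent for a fixed number of coefficients. Joint tests, and contrasts chosen after seeing the data, depend on the whole covariance matrix, whose dimension $p$ may be large.

This paper shows that the Riesz variance estimator of Chen (2026a) is ratio-consistent for all contrasts simultaneously. With $G$ balanced clusters, of bounded size or with leverage below one half, and $q>2$ error moments, this holds for $p=o(G^{1-2/q})$. The number of controls may be proportional to the sample size. No unbiased quadratic function of the residuals has a larger range. For $p=1$, the general bound gives Chen's theorem with half as many error moments.

The Wald test that inverts this estimator can over-reject once $p$ is of order $G^{2/3}$. Under four moments and a stability condition on random subsamples, a cross-fitted statistic reproduces the Wald statistic based on the true OLS covariance for all $p=o(G)$. No statistic does so when $p$ is proportional to $G$.

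## 1 Introduction

Event studies, multi-arm experiments and subgroup analyses report many coefficients, often from regressions with clustered errors and many controls. With many controls, the estimators of White (1980) and Liang and Zeger (1986) can be inconsistent. One remedy descends from the minimum-norm unbiased estimator of Rao (1970). It is studied by Cattaneo, Jansson and Newey (2018) under independence, by D'Adamo (2018) under clustering, and by Jing and Mikusheva (2026) under multi-way clustering. Leave-out estimators are another remedy (Kline, Saggio and Sølvsten, 2020; Jochmans, 2022). Chen (2026a) derives the minimum-norm estimator from a Riesz representation. Theorem 1 of that paper proves ratio consistency and asymptotic normality of the $t$-statistic, under $4+2\lambda$ moments and a stability condition on the design.

These standard errors are justified for a parameter of fixed dimension. Dobriban and Su (2018) estimate the variances of all coordinates under independence, with error measured in Euclidean norm, which does not control arbitrary contrasts. Operator-norm results exist for series regression (Belloni, Chernozhukov, Chetverikov and Kato, 2015). They require the total number of regressors to be a vanishing fraction of the sample.

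For many restrictions, the closest results are those of Anatolyev and Sølvsten (2023) and, with clusters, Kolesár, Min, Wang and Zhang (2026). Both treat quadratic forms with a known weight matrix. The former explicitly leave Wald statistics, which invert an estimated covariance matrix, for future research. Under strong within-cluster dependence, the latter require the largest cluster to have size $o(n^{1/5})$.

**Contributions.** *First*, Theorem 1 bounds the relative error of the Riesz estimator uniformly over a $p$-dimensional space of contrasts. It uses the same estimator and stability condition as Chen (2026a), and it contains that paper's Theorem 1 with $2+\lambda$ error moments in place of $4+2\lambda$.

*Second*, Theorem 2 gives a feasible statistic that matches the infeasible Wald statistic of full-sample OLS for $p=o(G)$, under the null and under local alternatives. Its distribution does not depend on the nuisance coefficients, and no separate growth restriction is placed on cluster sizes.

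*Third*, Theorem 3 shows that both ranges are sharp. Its lower bounds hold for every design.

Theorem 2 needs stronger design conditions than Theorem 1. Neither covers multi-way clustering, or $p$ proportional to $G$, where the known-weight tests above remain available.

**Organization.** Section 2 describes the two obstacles. Sections 3 and 4 give the model and the matrix form of the Riesz estimator. Section 5 constructs the cross-fitted statistic. Section 6 states the main results, and Section 7 their limits. Proofs are in the Appendix.

## 2 Motivation

Let $V$ be the covariance matrix of $p$ OLS contrasts, let $\widehat V$ be its Riesz estimator, and put
$$\Delta=V^{-1/2}\widehat VV^{-1/2}-I_p .$$
The largest relative error over all contrasts is the operator norm of $\Delta$. The discussion in this section is informal.

### 2.1 Obstacle 1: Entrywise Bounds

In a balanced design with four moments, each entry of $\Delta$ is of order $G^{-1/2}$. Adding squared entries gives $p^2/G$, so a scalar theory reaches only $p=o(\sqrt G)$. The usual way to go further replaces residuals by errors, which fails with many controls. We instead write $\widehat V$ exactly as the infeasible sandwich plus a matrix-valued quadratic form in independent errors. The second part is bounded through the projection geometry.

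### 2.2 Obstacle 2: Inversion Bias

Because $(I+\Delta)^{-1}=I-\Delta+\Delta^2-\cdots$, inverting $\widehat V$ adds about $\operatorname{tr}\Delta^2\approx p^2/G$ to the Wald statistic. The standard deviation of that statistic is $\sqrt{2p}$, so the bias matters from $p\approx G^{2/3}$ onward.

The bias disappears if the weight matrix is independent of a centered quadratic form that it multiplies. Ordinary sample splitting achieves this, but with many controls it changes the point estimator at first order. Section 5 splits the sample while keeping full-sample OLS.

## 3 Econometric Model

There are $G$ clusters of sizes $N_g$, with $n=\sum_gN_g$ and $N=\max_gN_g$, and
$$Y_g=X_g\beta+W_g\gamma+U_g .$$
We condition on the $n\times d$ matrix $P=[X\ W]$, which has rank $d$. Let
$$H=P(P'P)^{-1}P',\qquad M=I-H,\qquad \widehat U=MU,\qquad h=\max_g\|H_{gg}\| .$$
Controls supported on one cluster, such as cluster fixed effects, can be removed beforehand by passing to orthonormal coordinates on their complement in that cluster. The model keeps its form, and all leverage conditions may be read after this step.

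The parameter $\theta\in\mathbb R^p$ collects $p$ linearly independent contrasts of $(\beta,\gamma)$. Its OLS estimator is $\widehat\theta=S'Y=\theta+S'U$, where $S$ is a known $n\times p$ matrix with $MS=0$. Let $\Sigma=\operatorname{diag}(\Sigma_g)$ be the covariance of $U$. We assume that $V=S'\Sigma S$ is positive definite, and set
$$L=SV^{-1/2},\qquad Z=L'U=V^{-1/2}(\widehat\theta-\theta).$$
The rows of $S$ and $L$ in cluster $g$ are $S_g$ and $L_g$. All objects may depend on $n$, and limits are taken as $G\to\infty$.

We write $|\cdot|$ for the Euclidean norm. The operator, Frobenius and Schatten-$q$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$, and $\langle A,B\rangle=\operatorname{tr}(A'B)$.

## 4 The Riesz Representation of the Covariance Matrix

Let $\mathcal A(T)=MTM$ act on block-diagonal $n\times n$ matrices. Its adjoint $\mathcal A^*$ maps $D$ to the block-diagonal part of $MDM$. A superscript $+$ denotes the Moore–Penrose inverse.

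**Definition 1 (Riesz covariance estimator).** Put $\widehat\Sigma=\mathcal A^+(\widehat U\widehat U')$ and $\widehat V=S'\widehat\Sigma S$.

For a symmetric $p\times p$ matrix $A$, let
$$R(A)=\operatorname{diag}(S_gAS_g'),\qquad D(A)=(\mathcal A^*)^+R(A).$$
The matrix $D(A)$ is symmetric and lies in the range of $\mathcal A$, so $MD(A)M=D(A)$. Hence
$$\langle A,\widehat V\rangle=\widehat U'D(A)\widehat U=U'D(A)U. \tag{1}$$
Taking $A=aa'$ shows that $a'\widehat Va$ is the estimator of Chen (2026a) for the contrast $a'\theta$. If $R(A)\in\operatorname{range}(\mathcal A^*)$, then also
$$D(A)_{gg}=S_gAS_g'\quad\text{for every }g. \tag{2}$$

Define symmetric $p\times p$ matrices $K_{ij}=K_{ji}$ by requiring $\langle A,K_{ij}\rangle=D(V^{-1/2}AV^{-1/2})_{ij}$ for all symmetric $A$. Then
$$I+\Delta=\sum_{i,j=1}^nK_{ij}u_iu_j .$$
Let $\mathbf K$ be the $np\times np$ matrix with blocks $K_{ij}$.

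## 5 Feasible Joint Inference

The target is the infeasible Wald statistic
$$\mathcal W_{\rm or}(\theta_0)=(\widehat\theta-\theta_0)'V^{-1}(\widehat\theta-\theta_0).$$
It is invariant to linear reparametrization of $\theta$. In this section and in Theorem 2 we therefore normalize $S'S=I_p$.

### 5.1 An exact decomposition of OLS

Assign the clusters to folds $0,1,2,3$, independently, uniformly, and independently of the data. Let $\Pi_k$ be the diagonal projection onto the observations in fold $k$. The matrix
$$J=P(P'\Pi_0P)^{-1}P'\Pi_0$$
produces fitted values from fold $0$. For $k=1,2,3$, define
$$Q_k'=S'\{J+(\Pi_0+3\Pi_k)(I-J)\},\qquad \widetilde\theta_k=Q_k'Y .$$
Since $JP=P$, $\sum_{k=0}^3\Pi_k=I$, and $J\Pi_j=0$ for $j\ne0$,
$$\widetilde\theta_k=\theta+Q_k'U,\qquad \tfrac13(Q_1+Q_2+Q_3)=S,\qquad Q_k'\Pi_j=0\ \text{ for } j\notin\{0,k\}. \tag{3}$$
Thus OLS is exactly the average of three unbiased estimators, each using two folds. Any product of two of them leaves a fold unused.

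### 5.2 The cross-fitted statistic

Run the regression separately in each fold and apply Definition 1 there. Collect the resulting cluster blocks in $\widetilde\Sigma$. For $j=1,2,3$, put
$$\widetilde V_j=4\sum_{g\in\text{fold }j}S_g'\widetilde\Sigma_gS_g,\qquad f_j=\nu_0^{1/2}\,\frac{|\operatorname{tr}\widetilde V_j|}{p},\qquad \nu_0^2=\Big\|\sum_g\|S_g\|_F^2\,S_g'S_g\Big\| .$$
Obtain $\widehat A_j$ from $\widetilde V_j$ by replacing each eigenvalue $x$ with $1/\max(|x|,f_j)$. Let $j(k,l)$ be the smallest element of $\{1,2,3\}\setminus\{k,l\}$.

**Definition 2 (Cross-fitted Riesz–Wald statistic).**
$$\mathcal W_{\rm cf}(\theta_0)=p+\frac19\sum_{k,l=1}^3\Big\langle\widehat A_{j(k,l)},\ (\widetilde\theta_k-\theta_0)(\widetilde\theta_l-\theta_0)'-Q_k'\widetilde\Sigma Q_l\Big\rangle .$$

If $P'\Pi_0P$ is singular or some $f_j=0$, set the statistic to zero. Otherwise it is a strictly convex quadratic in $\theta_0$, so its nonempty sublevel sets are ellipsoids.

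Using separate folds for separate factors follows Newey and Robins (2018). Centering a quadratic form by an unbiased variance estimate follows Kline, Saggio and Sølvsten (2020). The additional ingredient here is (3).

## 6 Asymptotic Theory

### 6.1 Assumptions

**Assumption 1 (Sampling and moments).** For some $q>2$, $U_g=\Lambda_g\varepsilon_{(g)}$ with $\Lambda_g$ nonrandom and $\|\Lambda_g\|\le\tau$. Each $\varepsilon_{(g)}$ consists of one or more subvectors $\varepsilon_r$, called shocks. All shocks in the sample are independent, with $\mathbb E\varepsilon_r=0$ and $\mathbb E|\varepsilon_r|^q\le1$.

One shock per cluster allows arbitrary within-cluster dependence. If the individual errors have bounded $q$th moments, one may then take $\tau^2=O(N)$. Several shocks per cluster give smaller values, such as $\tau=O(1)$ for a short-memory linear process.

**Assumption 2 (Riesz identification and stability).** $R(A)\in\operatorname{range}(\mathcal A^*)$ for every symmetric $A$, and $\|\mathcal A^+\|\le c$ for a constant $c$.

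This is Assumption 5 of Chen (2026a), imposed on the contrasts under study. The next assumption is used only for the cross-fitted statistic.

**Assumption 3 (Fold stability).** For a constant $c$, the following holds with probability tending to one over the split. First, $P'P\preceq cP'\Pi_0P$. Second, the operator $\mathcal A$ of each fold's own regression is injective, with $\|\mathcal A^+\|\le c$.

Our bounds involve three indices:
$$\nu^2=\tau^4\Big\|\sum_g\|L_g\|_F^2\,L_g'L_g\Big\|,\qquad \eta=\tau^2\|\mathbf K\|,\qquad \pi_q=\tau^q\sum_g\|L_g\|_F^q .$$
Call a sequence *balanced* if, for a constant $\kappa>0$,
$$V\succeq\kappa\tau^2S'S, \tag{4}$$
$$\max_g\operatorname{tr}\{S_g(S'S)^{-1}S_g'\}\le \frac{p}{\kappa G}. \tag{5}$$
Condition (4) holds under weak dependence when $\tau=O(1)$ and the eigenvalues of $\Sigma$ are bounded below. It holds under strong dependence when $\tau^2=O(N)$ and $V$ is at least a constant multiple of $NS'S$. The traces in (5) sum to $p$, so (5) bounds each cluster's share by a multiple of the average.

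In a balanced sequence,
$$\tau^2\max_g\|L_g\|_F^2\le \frac{p}{\kappa^2G},\qquad \nu^2+\nu_0^2=O(p/G),\qquad \pi_q\le G\Big(\frac{p}{\kappa^2G}\Big)^{q/2}. \tag{6}$$

**Lemma 1 (Size of the kernel).**

(i) Under Assumption 2, $\eta\le\min(c\sqrt p,\ c^2N)\,\nu$.

(ii) If $h<1/2$, then $\mathcal A$ is injective, Assumption 2 holds with $c^2=1/(1-2h)$, and
$$\eta\le\frac{\tau^2\max_g\|L_g\|_F^2}{(1-h)(1-2h)} .$$

The injectivity claim is a cluster version of the condition of Horn and Horn (1975); see also Chen (2026b).

**Lemma 2 (Stable folds).** Assumption 3 holds in each of the following cases.

(i) The design is arbitrary and $h\le1/(40\log n)$.

(ii) The rows of $P$ are i.i.d. centered Gaussian, $\limsup d/n<1/8$, and $N/n\to0$. Here the probability is also taken over the design.

### 6.2 Main Results

**Theorem 1 (Uniform consistency).** Under Assumptions 1 and 2,
$$\mathbb E\sup_{a\ne0}\left|\frac{a'\widehat Va}{a'Va}-1\right|\le Cq^2\big\{p^{1/q}(\nu+\eta)+\pi_q^{1/q}+\pi_q\big\}, \tag{7}$$
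where $C$ depends only on $c$. If $q$ is fixed and the right side tends to zero, then $\widehat V$ is positive definite with probability tending to one, and
$$\sup_{a\neq0}\ \sup_x\left|\Pr\left(\frac{a'(\widehat\theta-\theta)}{(a'\widehat Va)^{1/2}}\le x\right)-\Phi(x)\right|\to0 .$$
The same limit holds with $V$ in place of $\widehat V$.

**Corollary 1.**

(i) All three conclusions of Theorem 1 in Chen (2026a) remain true when its bound on error moments of order $4+2\lambda$ is replaced by a bound of order $2+\lambda$.

(ii) Let Assumptions 1 and 2 hold, with $q$ fixed, along a balanced sequence. Suppose $N$ is bounded or $\limsup h<1/2$. If $p=o(G^{1-2/q})$, the right side of (7) is $O\{(p/G^{1-2/q})^{1/2}\}$ and so tends to zero.

For light tails, suppose $(\mathbb E|\varepsilon_r|^s)^{1/s}\le\sqrt s$ for all $s\ge2$. Apply (7) with $q=\log G$ and with $\tau\sqrt q$ in place of $\tau$. The range for uniform consistency in (ii) then becomes $p=o(G/\log^6G)$.

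**Theorem 2 (Feasible Wald inference).** Suppose Assumption 1 holds with $q=4$, together with Assumption 3 and (4). Suppose $\nu_0\to0$, which in a balanced sequence follows from $p=o(G)$. For any nonrandom $\theta_0$, let $m=(\theta-\theta_0)'V^{-1}(\theta-\theta_0)$. Then
$$\mathcal W_{\rm cf}(\theta_0)=\mathcal W_{\rm or}(\theta_0)+O_p\big\{\nu_0^{1/2}(\sqrt p+m)\big\}, \tag{8}$$
and
$$\sup_x\big|\Pr\{\mathcal W_{\rm cf}(\theta)\le x\}-\Pr(\chi_p^2\le x)\big|\to0 .$$

The usual chi-square critical value therefore applies whether $p$ is fixed or grows. Under local alternatives $m=O(\sqrt p)$, the remainder in (8) is negligible relative to the null standard deviation $\sqrt{2p}$.

## 7 Limits on the Number of Contrasts

Fix any sequence of designs and block-diagonal covariances $\Sigma$ with $V\succ0$. Consider errors
$$U_g=\zeta_g\Sigma_g^{1/2}z_g, \tag{9}$$
where the $z_g$ are standard Gaussian vectors, the $\zeta_g$ are scalars, and all are independent.

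**Theorem 3 (Sharpness).**

(i) Let Assumption 2 hold, let $q>2$, and let $p\ge\epsilon G^{1-2/q}$ for some $\epsilon>0$. There are errors (9) with $\mathbb E\zeta_g^2=1$ and $\mathbb E|\zeta_g|^q\le2$ such that
$$\Pr\Big(\sup_{a\neq0}\frac{a'\widehat Va}{a'Va}\ge2\Big)\ge c_0(q,\epsilon)>0 .$$
The same holds for every estimator that is a quadratic form in the residuals and is unbiased for all block-diagonal covariances.

(ii) Let Assumption 2 hold and let $U\sim\mathcal N(0,I_n)$. Suppose the right side of (7) tends to zero for some fixed $q\ge4$. Consider the level-$\alpha$ chi-square test based on $(\widehat\theta-\theta)'\widehat V^{-1}(\widehat\theta-\theta)$. If $\liminf p/G^{2/3}>0$, the lower limit of its rejection probability exceeds $\alpha$. If $p/G^{2/3}\to\infty$, that probability tends to one.

(iii) Let $\liminf p/G>0$. No statistic, randomized or not, equals $\mathcal W_{\rm or}(\theta)+o_p(\sqrt p)$ uniformly over the laws (9) with $\zeta_g^2\in[1/2,3/2]$. Here $\mathcal W_{\rm or}$ uses the true covariance under each law.

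The laws in (i) and (iii) satisfy Assumption 1 with $\tau^2=O(\max_g\operatorname{tr}\Sigma_g)$. With bounded clusters and $\Sigma=I$, for example, they also satisfy (4). Hence the ranges in Corollary 1(ii) and Theorem 2 cannot be enlarged. Part (ii) shows that uniform consistency alone does not justify the ordinary Wald test.

## 8 Conclusion

In balanced designs, the Riesz estimator gives consistent standard errors simultaneously for a space of contrasts whose maximal dimension is set by the number of error moments. Inverting it introduces a separate bias, which cross-fitting removes over the full range $p=o(G)$.

Assumption 3 can fail in sparse fixed-effect designs, where a random fold misses some effects entirely. Whether Theorem 2 has an analogue under Assumption 2 alone remains open. Finite-sample performance is not studied here.

## References

Anatolyev, S. and M. Sølvsten (2023). Testing many restrictions under heteroskedasticity. *Journal of Econometrics*; arXiv:2003.07320.

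Bandeira, A., K. Lucca, P. Nizić-Nikolac and R. van Handel (2025). Matrix chaos inequalities and chaos of combinatorial type. *STOC*.

Belloni, A., V. Chernozhukov, D. Chetverikov and K. Kato (2015). Some new asymptotic theory for least squares series. *Journal of Econometrics* 186.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8.

Cattaneo, M., M. Jansson and W. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. *JASA* 113.

Chen, Y. (2026a). Robust variance estimation in linear regression: A projection-geometry perspective. arXiv:2609.01804.

Chen, Y. (2026b). Covariance identification from regression residuals. arXiv:2610.41722.

D'Adamo, R. (2018). Cluster-robust standard errors for linear regression models with many controls. arXiv:1806.07314.

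Davidson, K. and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

Dobriban, E. and W. Su (2018). Robust inference under heteroskedasticity via the Hadamard estimator. arXiv:1807.00347.

Haagerup, U. and G. Pisier (1993). Bounded linear operators between $C^*$-algebras. *Duke Mathematical Journal* 71.

Horn, S. and R. Horn (1975). Comparison of estimators of heteroscedastic variances in linear models. *JASA* 70.

Jing, B. and A. Mikusheva (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.

Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. *JASA* 117.

Junge, M. and Q. Xu (2003). Noncommutative Burkholder/Rosenthal inequalities. *Annals of Probability* 31.

Junge, M. and Q. Zeng (2013). Noncommutative Bennett and Rosenthal inequalities. *Annals of Probability* 41.

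Kline, P., R. Saggio and M. Sølvsten (2020). Leave-out estimation of variance components. *Econometrica* 88.

Kolesár, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

Liang, K.-Y. and S. Zeger (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73.

Newey, W. and J. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *JASA* 65.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* 48.

# Appendix

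## A Projection Geometry and Proofs of Lemmas

**Lemma A.1.** Let Assumption 2 hold, and let $\Lambda$ have $n$ rows and $\|\Lambda\|\le\tau$. Put $\widetilde{\mathbf K}=(\Lambda\otimes I_p)'\mathbf K(\Lambda\otimes I_p)$, with $p\times p$ blocks $\widetilde K_{ij}$. Then
$$\Big\|\sum_{i,j}\widetilde K_{ij}^2\Big\|\le c^2\nu^2,\qquad \|\widetilde{\mathbf K}\|_F^2\le c^2p\nu^2,\qquad \|\widetilde{\mathbf K}\|\le\eta .$$

*Proof.* Fix a unit vector $a$ and an orthonormal basis $w_1,\dots,w_p$. Let $A_k=V^{-1/2}(w_ka'+aw_k')V^{-1/2}/2$. Then
$$\sum_{i,j}|\widetilde K_{ij}a|^2=\sum_k\|\Lambda'D(A_k)\Lambda\|_F^2\le c^2\tau^4\sum_k\sum_g|L_gw_k|^2|L_ga|^2\le c^2\nu^2 .$$
This is the first bound, and taking traces gives the second. The third follows from the definition of $\eta$. ∎

**Proof of Lemma 1.** (i) Lemma A.1 with $\Lambda=\tau I$ gives $\eta\le c\sqrt p\,\nu$.

For the other bound, write $D(A)=MT(A)M$, where $T(A)=(\mathcal A^*\mathcal A)^+R(A)$ is symmetric and block diagonal. Define $T_{ij}$ and $\mathbf T$ from $T(\cdot)$ as $K_{ij}$ and $\mathbf K$ were defined from $D(\cdot)$. With $\mathbf M=M\otimes I_p$,
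$$\mathbf K=\mathbf M\mathbf T\mathbf M,\qquad \mathbf T=\operatorname{diag}(\mathbf T_g),\qquad \|\mathbf K\|\le t:=\max_g\|\mathbf T_g\| .$$
For a unit vector $a$,
$$|a'T_{ij}a|\le c^2\Big(\sum_g|L_ga|^4\Big)^{1/2}\le c^2\nu/\tau^2 .$$
Each $\mathbf T_g$ is an $N_g\times N_g$ array of these symmetric blocks, so $t\le Nc^2\nu/\tau^2$.

(ii) For block-diagonal $T$,
$$\|HT\|_F^2=\sum_g\operatorname{tr}(H_{gg}T_gT_g')\le h\|T\|_F^2,$$
and likewise for $TH$. Therefore
$$\|MTM\|_F^2=\|T\|_F^2-\|HT\|_F^2-\|TH\|_F^2+\|HTH\|_F^2\ge(1-2h)\|T\|_F^2 .$$
So $\mathcal A$ is injective, $\mathcal A^*$ is onto, and $\|\mathcal A^+\|^2\le1/(1-2h)$.

The $g$th diagonal block of $\mathbf K=\mathbf M\mathbf T\mathbf M$ gives
$$\mathbf T_g=\mathbf M_{gg}^{-1}\mathbf K_{gg}\mathbf M_{gg}^{-1}-\mathbf M_{gg}^{-1}\Big(\sum_{g'\ne g}\mathbf M_{gg'}\mathbf T_{g'}\mathbf M_{g'g}\Big)\mathbf M_{gg}^{-1}.$$
We have $-tI\preceq\mathbf T_{g'}\preceq tI$ and $\sum_{g'\ne g}\mathbf M_{gg'}\mathbf M_{g'g}=\mathbf M_{gg}-\mathbf M_{gg}^2$. The last term therefore lies between $\pm t(\mathbf M_{gg}^{-1}-I)$ and has norm at most $th/(1-h)$.

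By (2), $\mathbf K_{gg}$ has blocks $(l_il_j'+l_jl_i')/2$, where the $l_i'$ are the rows of $L_g$. Thus $\|\mathbf K_{gg}\|\le\|\mathbf K_{gg}\|_F\le\|L_g\|_F^2$, and
$$t\le\frac{\max_g\|L_g\|_F^2}{(1-h)^2}+\frac{h}{1-h}\,t .$$
Solving for $t$ proves the claim. ∎

**Proof of Lemma 2.** (i) We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite $d\times d$ matrices have norms at most $h$ and expected sum $\mu I$. Then the smallest eigenvalue of their sum exceeds $\mu/2$, except with probability at most $de^{-\mu/(8h)}$.

Apply this with $\mu=1/4$ to the matrices
$$\mathbf 1\{g\in\text{fold }k\}\,(P'P)^{-1/2}P_g'P_g(P'P)^{-1/2}.$$
With probability at least $1-4n^{-1/4}$, every fold satisfies $P'\Pi_kP\succeq P'P/8$. Within-fold cluster leverage is then at most $8h\to0$, and Lemma 1(ii) applies.

(ii) The conditions are invariant to linear transformations of the regressors, so take the rows to be standard Gaussian. Since $N/n\to0$, the fold sizes satisfy $n_k/n\to_p1/4$.

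For a standard Gaussian $s\times r$ matrix $B$ and all unit vectors $x$,
$$\sqrt s-\sqrt r-t\le|Bx|\le\sqrt s+\sqrt r+t,$$
except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t=2\sqrt{\log n}$. Applied to $P$ and to its rows in fold $0$, this gives $P'P\preceq cP'\Pi_0P$.

The hat matrix of fold $k$ is a uniformly distributed projection of rank $d$. By rotation invariance, the norm of its $g$th diagonal block has the law of $\sup_x|B_1x|^2/|Bx|^2$. Here $B$ is standard Gaussian of size $n_k\times N_g$, and $B_1$ consists of its first $d$ rows. A union bound shows that all these norms are at most $4d/n+o_p(1)$. This stays below $1/2$, so Lemma 1(ii) applies. ∎

## B Preliminary Lemmas

For a random matrix $B$, write $\|B\|_{L_q}=(\mathbb E\|B\|_q^q)^{1/q}$. We use three published inequalities, with absolute constants $C$.

**(F1)** For $q\ge2$ and independent centered random matrices $B_r$,
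$$\Big\|\sum_rB_r\Big\|_{L_q}\le Cq\max\Big\{\Big\|\big(\textstyle\sum_r\mathbb EB_rB_r'\big)^{1/2}\Big\|_q,\ \Big\|\big(\sum_r\mathbb EB_r'B_r\big)^{1/2}\Big\|_q,\ \big(\sum_r\|B_r\|_{L_q}^q\big)^{1/q}\Big\}.$$
See Junge and Xu (2003) and, for the order of the constant, Junge and Zeng (2013). Rectangular matrices are covered by padding with zeros.

**(F2)** A polynomial $f$ of degree at most $k$ in independent random signs and standard Gaussians satisfies $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$ (O'Donnell, 2014, Chapters 9 and 11).

**(F3)** A nonzero polynomial $f$ of degree at most $k$ in standard Gaussians satisfies $\Pr\{|f|\le\epsilon(\mathbb Ef^2)^{1/2}\}\le Ck\epsilon^{1/k}$ (Carbery and Wright, 2001, Theorem 8).

Assumption 1 is in force in this section. Let $\Lambda=\operatorname{diag}(\Lambda_g)$, let $e_i$ be the coordinates of the stacked shocks, and write $i\in r$ if $e_i$ belongs to $\varepsilon_r$. Let $\widetilde L_r$ be the rows of $\Lambda'L$ that belong to shock $r$, and put $\xi_r=\widetilde L_r'\varepsilon_r$. Then $Z=\sum_r\xi_r$ and $\sum_r\mathbb E\xi_r\xi_r'=I$. Summing first over the shocks within a cluster gives
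$$\sum_r\mathbb E|\xi_r|^q\le\pi_q,\qquad \sum_r\|\widetilde L_r\|_F^2\,\widetilde L_r'\widetilde L_r\preceq\nu^2I. \tag{B.1}$$

When $q\ge4$, two more bounds hold:
$$\sum_r\mathbb E|\xi_r|^2\xi_r\xi_r'\preceq\nu^2I,\qquad \operatorname{Var}(U'BU)\le2\tau^4\|B\|_F^2\quad\text{for nonrandom }B. \tag{B.2}$$
The first follows from (B.1). For the second, symmetrize $B$ and let $\widetilde B=\Lambda'B\Lambda$. The terms $\varepsilon_r'\widetilde B_{rs}\varepsilon_s$ with $r\le s$ are uncorrelated, and each has variance at most $\|\widetilde B_{rs}\|_F^2$.

**Lemma B.1.** For nonrandom matrices $F_i$ of equal size, let $\operatorname{row}(F_i)$ and $\operatorname{col}(F_i)$ be their horizontal and vertical concatenations. Then
$$\Big\|\sum_ie_iF_i\Big\|_{L_q}\le Cq\max\{\|\operatorname{row}(F_i)\|_q,\ \|\operatorname{col}(F_i)\|_q\}.$$

*Proof.* Put $B_r=\sum_{i\in r}e_iF_i$, $F_{(r)}=\operatorname{row}(F_i)_{i\in r}$ and $F=\operatorname{row}(F_i)$. Since $B_r=F_{(r)}(\varepsilon_r\otimes I)$,
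$$\mathbb EB_rB_r'\preceq F_{(r)}F_{(r)}',\qquad \|B_r\|_{L_q}\le\|F_{(r)}\|_q .$$
The first term in (F1) is therefore at most $\|F\|_q$. By transposition, the second is at most $\|\operatorname{col}(F_i)\|_q$.

The matrices $F_{(r)}'F_{(r)}$ are the diagonal blocks of $F'F$. Deleting off-diagonal blocks does not increase the Schatten-$q/2$ norm. Hence $\sum_r\|F_{(r)}\|_q^q\le\|F\|_q^q$, which bounds the third term. ∎

The next proof iterates a matrix moment inequality, as in Haagerup and Pisier (1993) and Bandeira, Lucca, Nizić-Nikolac and van Handel (2025).

**Lemma B.2.** Let Assumption 2 hold. Let $\Psi$ be the sum of $\widetilde K_{ij}e_ie_j$ over pairs $(i,j)$ lying in different shocks. Then $\|\Psi\|_{L_q}\le Cq^2p^{1/q}(c\nu+\eta)$.

*Proof.* Select each shock independently with probability $1/2$, and let $\mathcal I$ be the set of selected coordinates. Then $\Psi=4\mathbb E_{\mathcal I}\Psi_{\mathcal I}$, where
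$$\Psi_{\mathcal I}=\sum_{i\in\mathcal I}e_iF_i,\qquad F_i=\sum_{j\notin\mathcal I}e_j\widetilde K_{ij}.$$
By convexity it suffices to treat a fixed $\mathcal I$.

The $F_i$ are symmetric and independent of the selected shocks. Applying Lemma B.1 conditionally gives
$$\|\Psi_{\mathcal I}\|_{L_q}\le Cq\,\|\operatorname{col}(F_i)\|_{L_q}.$$
Next, $\operatorname{col}(F_i)=\sum_{j\notin\mathcal I}e_jB_j$ with $B_j=\operatorname{col}(\widetilde K_{ij})_{i\in\mathcal I}$. Apply Lemma B.1 again, and bound its two terms by Lemma A.1.

The matrix $\operatorname{col}(B_j)$ has $p$ columns and operator norm at most $c\nu$, so $\|\operatorname{col}(B_j)\|_q\le p^{1/q}c\nu$. The matrix $\operatorname{row}(B_j)$ is a submatrix of $\widetilde{\mathbf K}$, so
$$\|\operatorname{row}(B_j)\|_q^q\le\eta^{q-2}c^2p\nu^2\le p(c\nu+\eta)^q .\qquad∎$$

**Lemma B.3.** If $q=4$ and $\nu\to0$, then $\sup_x|\Pr(|Z|^2\le x)-\Pr(\chi_p^2\le x)|\to0$. The same holds for any statistic equal to $|Z|^2+o_p(\sqrt p)$.

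*Proof.* We use Lindeberg's replacement method. Let $\xi_r^*$ be independent centered Gaussians with the covariances of the $\xi_r$. By (B.1), they satisfy the first bound in (B.2) with $3\nu^2$ in place of $\nu^2$.

For either array, $p^{-1/2}(\sum_r|\xi_r|^2-p)$ has mean zero and variance at most $3\nu^2$. It remains to compare the laws of $p^{-1/2}\sum_{r\ne s}\xi_r'\xi_s$ under the two arrays.

Replace the $\xi_r$ one at a time. At step $r$, the statistic equals a term not involving $\xi_r$ plus $2y_r$, where $y_r=p^{-1/2}\xi_r'Z_r$ and $Z_r$ is the sum of the other vectors in the hybrid array. For fixed $x$,
$$\mathbb E(x'Z_r)^2\le|x|^2,\qquad \mathbb E(x'Z_r)^4\le(3+4\nu^2)|x|^4 .$$
Hence $\sum_r\mathbb Ey_r^2\le1$ and $\sum_r\mathbb Ey_r^4\le C\nu^2$. By Cauchy–Schwarz, $\sum_r\mathbb E|y_r|^3\le C\nu$. The same holds with $\xi_r^*$ in place of $\xi_r$.

The first two conditional moments of $y_r$ agree under the two choices. By Taylor's theorem, any $\varphi$ with three bounded derivatives therefore satisfies
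$$|\mathbb E\varphi(|Z|^2/\sqrt p)-\mathbb E\varphi(\chi_p^2/\sqrt p)|\le C(\|\varphi'\|_\infty+\|\varphi'''\|_\infty)\,\nu .$$
By (F3), $\sup_{p,x}\Pr(|\chi_p^2-x|\le\epsilon\sqrt p)\le C\sqrt\epsilon$. Smoothing the indicators of half-lines proves both claims. ∎

## C Proofs of Theorems

**Proof of Theorem 1.** The left side of (7) is $\mathbb E\|\Delta\|$. Each shock lies in one cluster, so (2) gives $\sum_{i,j\in r}\widetilde K_{ij}e_ie_j=\xi_r\xi_r'$. Therefore
$$\Delta=\Psi+\sum_r\Theta_r+\sum_r\Theta_r^c,$$
where $\Theta_r$ and $\Theta_r^c$ are the centered versions of $\xi_r\xi_r'\mathbf 1\{|\xi_r|\le1\}$ and $\xi_r\xi_r'\mathbf 1\{|\xi_r|>1\}$.

Lemma B.2 bounds $\Psi$. By (B.1), $\mathbb E\|\sum_r\Theta_r^c\|\le2\pi_q$. If $q\le4$, then
$$\mathbb E\Big\|\sum_r\Theta_r\Big\|_F^2\le\sum_r\mathbb E|\xi_r|^4\mathbf 1\{|\xi_r|\le1\}\le\pi_q,$$
and $\pi_q^{1/2}\le\pi_q^{1/q}+\pi_q$.

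If $q>4$, then $\sum_r\mathbb E\Theta_r^2\preceq\nu^2I$ by (B.2), and $\sum_r\|\Theta_r\|_{L_q}^q\le2^q\pi_q$. So (F1) gives
$$\Big\|\sum_r\Theta_r\Big\|_{L_q}\le Cq\,(p^{1/q}\nu+\pi_q^{1/q}).$$
This proves (7).

For any sequence of unit vectors $b$, we have $\sum_r\mathbb E|b'\xi_r|^q\le\pi_q\to0$. Lyapunov's theorem gives $b'Z\to_d\mathcal N(0,1)$. Since $\|\Delta\|\to_p0$, Slutsky's theorem gives the same limit for the $t$-statistic along every sequence of contrasts. This is the stated uniform convergence. ∎

**Proof of Corollary 1.** (i) Take $p=1$, $q=2+\lambda$ and one shock per cluster, so that $\tau^2\le CN$. Let $\widetilde X$ be $X$ residualized on $W$, and let $\Gamma_n=\widetilde X'\widetilde X/n$. Chen's remaining assumptions give Assumption 2 and, with $0<\lambda\le2$ and $\mu_n\to\infty$,
$$V^{-1}=O_p(\mu_n),\qquad \|\Gamma_n^{-1}\|=O_p(1),\qquad \mu_n^{\frac{2+\lambda}{2+2\lambda}}\frac Nn\to0 .$$
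They also give $\mathbb E\|\widetilde X_g\|_F^s\le CN_g^{s/2}$ for $2\le s\le4$.

Since $L_g=\widetilde X_g\Gamma_n^{-1}a/(n\sqrt V)$, for these $s$ we obtain
$$\tau^s\sum_g|L_g|^s=O_p\{\mu_n^{s/2}(N/n)^{s-1}\}.$$
At $s=2+\lambda$ this shows $\pi_q\to_p0$. At $s=4$ it shows $\nu\to_p0$, because $(2+\lambda)/(2+2\lambda)\ge2/3$. Lemma 1(i) gives $\eta\le c\nu$. Apply Theorem 1 conditionally on the design, along subsequences on which these limits hold almost surely.

(ii) By (6) and Lemma 1, $\nu+\eta=O(\sqrt{p/G})$. Since $p\le G$ eventually, both $p^{1/q}(\nu+\eta)$ and $\pi_q^{1/q}$ are $O(G^{1/q}\sqrt{p/G})$. This tends to zero, so eventually $\pi_q\le\pi_q^{1/q}$. ∎

**Proof of Theorem 2.** Rescaling $Y$ and $\theta_0$ changes neither statistic, so let $\tau=1$. Then $\Sigma\preceq I$, $\kappa I\preceq V\preceq I$ and $\nu\le\nu_0/\kappa$. Constants below depend only on $c$ and $\kappa$.

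Let $\mathcal E$ be the event in Assumption 3. On $\mathcal E$,
$$\|J\|^2=\|P(P'\Pi_0P)^{-1}P'\|\le c,$$
so $\|Q_k\|\le C$.

Fix a split in $\mathcal E$ and a nonrandom $n\times n$ matrix $B$. The adjoint operator of each fold is onto. As in (1) and (2), $\langle B,\widetilde\Sigma\rangle=U'DU$ for a matrix $D$ that has the same diagonal cluster blocks as $B$ and satisfies $\|D\|_F\le c\|B\|_F$. By (B.2),
$$\mathbb E\langle B,\widetilde\Sigma-\Sigma\rangle^2\le2c^2\|B\|_F^2,\qquad \mathbb E\langle B,UU'-\Sigma\rangle^2\le2\|B\|_F^2. \tag{C.1}$$

*Step 1: The pilot estimates.* Let $V_g=S_g'\Sigma_gS_g$ and $\bar V_j=4\sum_{g\in\text{fold }j}V_g$. Fix a vector $x$. Applying (C.1) to each coordinate of $(\widetilde V_j-\bar V_j)x$ gives, for every split in $\mathcal E$,
$$\mathbb E|(\widetilde V_j-\bar V_j)x|^2\le32c^2\sum_g\|S_g\|_F^2|S_gx|^2\le C\nu_0^2|x|^2 .$$
Averaging over the split gives
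$$\mathbb E|(\bar V_j-V)x|^2=3\sum_g|V_gx|^2\le3\nu_0^2|x|^2 .$$
Hence, for every nonrandom matrix $B$ with $p$ rows,
$$\mathbb E\,\mathbf 1_{\mathcal E}\|(\widetilde V_j-V)B\|_F^2\le C\nu_0^2\|B\|_F^2. \tag{C.2}$$
Taking $B=I$ shows that $\operatorname{tr}(\widetilde V_j-V)/p=O_p(\nu_0)$. So, with probability tending to one,
$$\kappa\nu_0^{1/2}/2\le f_j\le\kappa/2. \tag{C.3}$$

*Step 2: Their inverses.* Let $O_j$ be the spectral projection of $\widetilde V_j$ on $(-\infty,f_j)$. Under (C.3), $\|O_je^{s\widetilde V_j}\|\le e^{s\kappa/2}$ for $s\ge0$, while $\|e^{-sV}\|\le e^{-s\kappa}$. Integrating the derivative of $O_je^{s\widetilde V_j}e^{-sV}B$ over $s\ge0$ gives
$$\|O_jB\|_F\le\int_0^\infty e^{s\kappa/2}\,\|(\widetilde V_j-V)e^{-sV}B\|_F\,ds .$$
By (C.2), the right side is $O_p(\nu_0)\|B\|_F$.

Now write
$$(\widehat A_j-V^{-1})B=\widehat A_j(V-\widetilde V_j)V^{-1}B+(\widehat A_j\widetilde V_j-I)V^{-1}B .$$
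In the first term, $\|\widehat A_j\|\le1/f_j$. The second term has Frobenius norm at most $2\|O_jV^{-1}B\|_F$, because
$$\left|\frac{x}{\max(|x|,f_j)}-1\right|\le2\cdot\mathbf 1\{x<f_j\}.$$
With $E_j=\widehat A_j-V^{-1}$, we conclude that for every nonrandom sequence $B$,
$$\|E_jB\|_F=O_p(\nu_0^{1/2})\,\|B\|_F. \tag{C.4}$$

*Step 3: The statistic with the true weight.* Replace every $\widehat A_j$ in Definition 2 by $V^{-1}$. By (3), the result is
$$\mathcal W_{\rm or}(\theta_0)-\big\langle\operatorname{diag}(S_gV^{-1}S_g'),\ \widetilde\Sigma-\Sigma\big\rangle .$$
On $\mathcal E$, (C.1) bounds the second moment of the last term by $C\sum_g\|S_g\|_F^4\le Cp\nu_0^2$.

*Step 4: The effect of the estimated weight.* Let $\delta=\theta-\theta_0$, so that $|\delta|^2\le m$. The error made in Step 3 is the average over $(k,l)$ of
$$\langle Q_kE_jQ_l',\ UU'-\widetilde\Sigma\rangle+\delta'E_j(Q_k+Q_l)'U+\delta'E_j\delta,\qquad j=j(k,l).$$
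Condition on a split in $\mathcal E$ and on the errors in fold $j$. Then $E_j$ is fixed. By (3), the remaining randomness comes only from folds $0$, $k$ and $l$, whose law is unchanged by this conditioning.

By (C.1), the first term has conditional second moment at most $C\|E_j\|_F^2$. The second has conditional second moment at most $C|E_j\delta|^2$. The third is at most $|\delta|\,|E_j\delta|$ in absolute value. By (C.4), their sum is
$$O_p\{\nu_0^{1/2}(\sqrt p+|\delta|+|\delta|^2)\}.$$
Together with Step 3, this proves (8). Since $\mathcal W_{\rm or}(\theta)=|Z|^2$, Lemma B.3 gives the chi-square approximation. ∎

**Proof of Theorem 3.** In this proof let $\xi_g=L_g'U_g$, $\Omega_g=L_g'\Sigma_gL_g$ and $v_g=\operatorname{tr}\Omega_g$. Then $\sum_g\Omega_g=I$, $\sum_gv_g=p$ and $\sum_gv_g^2\ge p^2/G$.

(i) Put $t_g=\min(v_g,1)/4$. If $t_g=0$, let $\zeta_g=1$. Otherwise let $\zeta_g^2=1/t_g$ with probability $t_g^{q/2}$, and let
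$$\zeta_g^2=\frac{1-t_g^{q/2-1}}{1-t_g^{q/2}}\le1$$
with the remaining probability. Then $\mathbb E\zeta_g^2=1$ and $\mathbb E|\zeta_g|^q\le2$.

By the Paley–Zygmund inequality, $|L_g'\Sigma_g^{1/2}z_g|^2\ge v_g/2$ with probability at least $1/12$. Thus $\Pr(|\xi_g|^2\ge2)\ge t_g^{q/2}/12$. By Jensen's inequality,
$$\sum_gt_g^{q/2}\ge2^{-q}\min\{1,\ G(p/G)^{q/2}\}\ge2^{-q}\min(1,\epsilon^{q/2}).$$
By independence, some $g$ has $|\xi_g|^2\ge2$ with probability bounded below in terms of $q$ and $\epsilon$.

Condition on such a realization, and set $b=\xi_g/|\xi_g|$. Multiply the errors of each cluster by an independent random sign, which preserves their unconditional law. By (2), the new value of $b'(I+\Delta)b$ is
$$\sum_{g'}(b'\xi_{g'})^2+f\ \ge\ 2+f,$$
where $f$ is a centered quadratic polynomial in the signs.

By (F2) and Hölder's inequality, $\mathbb E|f|\ge(\mathbb Ef^2)^{1/2}/9$. Since $\mathbb Ef_+=\mathbb E|f|/2$, Cauchy–Schwarz gives $\Pr(f\ge0)\ge1/324$. This proves the bound. The argument used only (2), which unbiasedness forces on any quadratic estimator.

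(ii) Since $MS=0$, the vector $Z\sim\mathcal N(0,I_p)$ is independent of $\Delta$. Theorem 1 gives $\|\Delta\|\to_p0$. By (1) and (B.2), $\operatorname{tr}\Delta=O_p(\sqrt p\,\nu)=o_p(\sqrt p)$.

On the event $\|\Delta\|\le1/2$, the matrix $B=(I+\Delta)^{-1}-I$ satisfies
$$\operatorname{tr}B\ge-\operatorname{tr}\Delta+\tfrac23\|\Delta\|_F^2,\qquad \operatorname{Var}(Z'BZ\mid\Delta)\le8p\|\Delta\|^2 .$$
The statistic is therefore at least $|Z|^2+\frac23\|\Delta\|_F^2+o_p(\sqrt p)$.

The within-cluster and cross-cluster parts of $\Delta$ are uncorrelated, so
$$\mathbb E\|\Delta\|_F^2\ge\sum_g\mathbb E\|\xi_g\xi_g'-\Omega_g\|_F^2\ge\sum_gv_g^2\ge p^2/G .$$
Since $\|\Delta\|_F^2$ is a quartic Gaussian polynomial, (F3) gives
$$\rho:=\Pr(\|\Delta\|_F^2\le\epsilon p^2/G)\le C\epsilon^{1/4}.$$
By independence and the normal approximation to $\chi_p^2$, the rejection probability is at least
$$\rho\alpha+(1-\rho)\Big\{1-\Phi\Big(\Phi^{-1}(1-\alpha)-\frac{\sqrt2\,\epsilon\,p^{3/2}}{3G}\Big)\Big\}-o(1).$$
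A small fixed $\epsilon$ proves the first claim. Letting $\epsilon\downarrow0$ after $G\to\infty$ proves the second.

(iii) Let $\zeta_g^2=1+s_g/2$, with independent random signs $s_g$. This law belongs to the class, and its infeasible Wald statistic is $|Z|^2$.

The conditional law given $s$ also belongs to the class. Under it, $Z$ has covariance $\Omega(s)=I+\frac12\sum_gs_g\Omega_g$, and the infeasible statistic is $|z|^2$ with $z=\Omega(s)^{-1/2}Z$. The vector $z$ is standard Gaussian and independent of $s$.

A statistic with the stated uniform property would be within $o_p(\sqrt p)$ of both $|Z|^2$ and $|z|^2$ under the joint law of $s$ and the data. However,
$$|Z|^2-|z|^2=\tfrac12\sum_gs_g\,z'\Omega_gz$$
is a cubic polynomial with second moment at least $p^2/(4G)$. By (F2) and the Paley–Zygmund inequality, its absolute value is at least $p/(4\sqrt G)$ with probability bounded away from zero. When $\liminf p/G>0$, this is not $o_p(\sqrt p)$, a contradiction. ∎
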